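\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\setenumerate{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Necessary and sufficient conditions and rates for the asymptotic regularity of the Tikhonov-Mann iteration for families of mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly which parameters guarantee the $(T_n)$-asymptotic regularity of the Tikhonov-Mann iteration for families of nonexpansive mappings in $W$-hyperbolic spaces, when the relaxation parameters are bounded away from zero, and we compute rates whenever the criterion holds. This replaces the summability hypotheses in a theorem of Cheval by the weakest possible ones. We give a second, weaker, exact criterion for families that vary slowly on a whole ball rather than just along the orbit. For a variation of order $1/n$, the optimal rate is exponential in the first setting and cubic in the second.
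\end{abstract}

\section{Introduction}

In \cite{Che23}, Cheval extends an algorithm of Bo\c{t} and Meier \cite{BotMei21} from Hilbert spaces to $W$-hyperbolic spaces. For nonexpansive mappings $T_n : X \to X$ with a common fixed point, points $x_0, u \in X$ and sequences $(\lambda_n)$, $(\beta_n)$ in $[0,1]$, his \emph{Tikhonov-Mann iteration} is
\begin{align}
x_{n+1} = (1-\lambda_n)u_n + \lambda_n T_n u_n, \qquad u_n = (1-\beta_n)u + \beta_n x_n. \label{eq:tm}
\end{align}
Theorem~3.7 of \cite{Che23} gives a rate for the \emph{$(T_n)$-asymptotic regularity}
\begin{align}
\lim_{n\to\infty} d(x_n, T_n x_n) = 0, \label{eq:ar}
\end{align}
provided that $\liminf \lambda_n > 0$, $\beta_n \to 1$, $\sum (1-\beta_n) = \infty$ and the three series
\begin{align}
\sum \abs{\beta_{n+1}-\beta_n}, \qquad \sum \abs{\lambda_{n+1}-\lambda_n}, \qquad \sum d(T_{n+1}u_n, T_n u_n) \label{eq:series}
\end{align}
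converge. Summability conditions of this kind also underlie the quadratic and linear rates of \cite{CheLeu22, CheKohLeu23, CheLeu23}, the continuation \cite{Che24} of \cite{Che23}, and the recent results of Dumitru and Leu\c{s}tean \cite{DumLeu26}.

Other sufficient conditions are known. For the Halpern iteration, Xu \cite{Xu02} uses $\beta_{n+1}-\beta_n = o(1-\beta_n)$. When $\limsup \lambda_n < 1$, summability can be avoided by means of Suzuki's lemma \cite{Suz05, Suz07}, which has a version in spaces of hyperbolic type \cite{PanCun11} and a quantitative version \cite{DinPin21}.

In this paper we find conditions that are both necessary and sufficient. We keep the hypothesis $\liminf \lambda_n > 0$, prescribe bounds $d(T_{n+1}u_n, T_n u_n) \leq \delta_n$, and put
\begin{align*}
\kappa_n^K = (1-\beta_n) + \prod_{i=n-K+1}^{n} (1-\lambda_i).
\end{align*}
Theorem~\ref{thm:orbit} states that \eqref{eq:ar} holds for all such families in all $W$-hyperbolic spaces \emph{if and only if} $\beta_n \to 1$ and, for every $K \geq 1$, the series $\sum_n \kappa_n^K$ diverges and
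\begin{align*}
\delta_n + \abs{\beta_{n+1}-\beta_n} + (1-\beta_n)\abs{\lambda_{n+1}-\lambda_n}
\end{align*}
is negligible with respect to $\kappa_n^K$, in the averaged sense of Section~\ref{sec:quant}. The criterion allows all three series in \eqref{eq:series} to diverge. Theorem~\ref{thm:rate} gives an explicit rate whenever it holds, and the estimate behind this rate also recovers the linear order obtained in \cite{Che23}.

If $d(T_{n+1}x, T_n x) \leq \delta_n$ on a whole ball, in particular for a single mapping, the exact criterion turns out to be the case $K = 1$ alone (Theorem~\ref{thm:uniform}). The two settings also differ quantitatively: for $\delta_n = 1/(n+1)$ and a standard choice of parameters, the optimal rates are exponential and cubic, respectively (Theorem~\ref{thm:sharp}). To our knowledge, neither the characterizations nor these lower bounds were known.

Our first upper bound develops the argument of Goebel and Kirk \cite{GoeKir83}, which is also behind Suzuki's lemma and the exponential rates of Kohlenbach and Leu\c{s}tean \cite{KohLeu03}. The second uses the recursive bounds of Cominetti, Soto and Vaisman \cite{ComSotVai14}. These were extended to inexact and diagonal iterations by Bravo, Cominetti and Pavez-Sign\'e \cite{BraComPav19}, and to CAT(0) spaces by Foglia and Colao \cite{FogCol25}. Our main counterexample uses a nonlinear convexity structure on a half-plane, a variant of one due to Basso \cite[Example~3.6]{Bas20}.

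\section{Preliminary notions}

\subsection{Quantitative notions}\label{sec:quant}

We write $\Delta b_n = b_{n+1} - b_n$. Let $(b_n)$ be a sequence of nonnegative reals. A function $\varphi : \N \to \N$ is a \emph{rate of convergence} for $b_n \to 0$ if $b_n \leq \frac{1}{k+1}$ whenever $n \geq \varphi(k)$, and a \emph{rate of divergence} for $\sum b_n$ if $\sum_{n=0}^{\varphi(k)} b_n \geq k$ for all $k$. Rates of convergence for $d(x_n, x_{n+1}) \to 0$ and $d(x_n, T_n x_n) \to 0$ are called \emph{rates of asymptotic regularity} and of \emph{$(T_n)$-asymptotic regularity}.

Let $(\kappa_n)$ be a bounded sequence of nonnegative reals. We call $(b_n)$ \emph{negligible} with respect to $(\kappa_n)$, and write $b_n \ll \kappa_n$, if there is a \emph{modulus} $\nu : \N \to \N$ such that
\begin{align*}
\sum_{i=m}^{n} b_i \leq \frac{1}{k+1}\Big(1 + \sum_{i=m}^{n} \kappa_i\Big) \qquad \text{for all } k \in \N \text{ and } n \geq m \geq \nu(k).
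\end{align*}
This resembles the Kushner-Clark condition of stochastic approximation. We will use the following immediate facts without comment. Summable sequences and sequences that are $o(\kappa_n)$ are negligible, and negligible sequences tend to $0$. Negligibility is preserved by finite sums, by positive multiples, by passing to an eventually smaller sequence and, as $(\kappa_n)$ is bounded, by a fixed shift of the index.

\begin{lemma}\label{lem:real}
Let $n \geq N$, $\tau > 0$, $a_i \in [0,1]$, $\eps_i \geq 0$, $q_N = 1$ and $q_{i+1} = (1-a_i)q_i + \eps_i$ for $i \geq N$. If $\sum_{i=m}^{n-1} \eps_i \leq \tau\big(1 + \sum_{i=m}^{n-1} a_i\big)$ for $N \leq m < n$, then
\begin{align*}
q_n \leq \Big(1 + \sum_{i=N}^{n-1} a_i\Big)^{-1} + 2\tau.
\end{align*}
\end{lemma}
\begin{proof}
We may assume $n > N$. With $B_i = \prod_{l=i}^{n-1}(1-a_l)$,
\begin{align*}
q_n = B_N + \tau \sum_{i=N}^{n-1} B_{i+1}a_i + \sum_{i=N}^{n-1} B_{i+1}(\eps_i - \tau a_i).
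\end{align*}
The first term is at most $(1 + \sum_{i=N}^{n-1} a_i)^{-1}$ and the second equals $\tau(1-B_N)$. Since $B_i$ is nondecreasing in $i$ and $B_n = 1$, the third is a convex combination of the sums $\sum_{i=m}^{n-1}(\eps_i - \tau a_i)$, each of which is at most $\tau$.
\end{proof}

\subsection{$W$-hyperbolic spaces}

A \emph{$W$-hyperbolic space} \cite{Koh05} is a metric space $(X,d)$ with a mapping $W : X \times X \times [0,1] \to X$ such that, for all $x,y,z,w \in X$ and $\lambda, \theta \in [0,1]$,
\begin{center}
\begin{tabular}{ll}
(W1) & $d(z, W(x,y,\lambda)) \leq (1-\lambda)d(z,x) + \lambda d(z,y)$, \\[1mm]
(W2) & $d(W(x,y,\lambda), W(x,y,\theta)) = \abs{\lambda-\theta}d(x,y)$, \\[1mm]
(W3) & $W(x,y,\lambda) = W(y,x,1-\lambda)$, \\[1mm]
(W4) & $d(W(x,z,\lambda), W(y,w,\lambda)) \leq (1-\lambda)d(x,y) + \lambda d(z,w)$.
\end{tabular}
\end{center}
We write $(1-\lambda)x + \lambda y$ for $W(x,y,\lambda)$. This point has distance $\lambda d(x,y)$ from $x$ and $(1-\lambda)d(x,y)$ from $y$. Normed spaces are $W$-hyperbolic. So is the product of two $W$-hyperbolic spaces, with the sum metric and $W$ acting componentwise.

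\begin{example}\label{ex:half}
\normalfont Let $H = \R \times [0,\infty)$ carry the maximum metric. For a random point $\zeta = (a,t)$ of $H$ with finitely many values, put
\begin{align*}
b(\zeta) = \Big(\E a,\ \max\set{\E t,\ \tfrac12(\E\abs{a} - \abs{\E a})}\Big).
\end{align*}
Then $b$ fixes deterministic points and $d(b(\zeta), b(\zeta')) \leq \E\, d(\zeta, \zeta')$ for every coupling of $\zeta$ and $\zeta'$. Let $W(x,y,\lambda) = b(\zeta)$, where $\zeta$ equals $y$ with probability $\lambda$ and $x$ otherwise. Then (W3) holds, and the obvious couplings give (W1), (W4) and the inequality $\leq$ in (W2). Equality in (W2) follows from the triangle inequality. Thus $H$ is $W$-hyperbolic.
\end{example}

\begin{lemma}\label{lem:ext}\mbox{}
\begin{enumerate}
\item Every nonexpansive $f : Y \to \ell^\infty(I)$ on a nonempty subset $Y$ of a metric space $X$ has a nonexpansive extension $\hat f$ to $X$, and these extensions can be chosen so that $\sup_X \|\hat f - \hat g\| \leq \sup_Y \norm{f-g}$.
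\item Let $B$ be the closed unit ball of a real normed space $E$, let $Y \subseteq B$, and let $S_n : Y \to B$ be nonexpansive with $\sup_Y \norm{S_{n+1} - S_n} \leq \delta_n$. Then the $S_n$ extend to nonexpansive self-mappings $T_n$ of a Banach space $X \supseteq E$ that have a common fixed point and satisfy $\sup_X \norm{T_{n+1} - T_n} \leq \delta_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use McShane's formula $\hat f(x)(i) = \inf_{y \in Y}(f(y)(i) + d(x,y))$ \cite{McS34}. For (ii), embed $E$ linearly and isometrically in a space $\ell^\infty(I)$ having a coordinate that vanishes on $E$. The unit vector $p$ of that coordinate has distance $1$ from every point of $B$. Set $S_n p = p$ and apply (i) to $Y \cup \set{p}$.
\end{proof}

\section{Main results}

Fix sequences $(\beta_n)$, $(\lambda_n)$ in $[0,1]$ and $(\delta_n)$ in $[0,\infty)$. We assume throughout that
\begin{align}
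\Lambda \in \N^*, \quad N_\Lambda \in \N, \quad \lambda_n \geq 1/\Lambda \text{ for all } n \geq N_\Lambda. \tag{L}\label{eq:L}
\end{align}
An \emph{instance} consists of a $W$-hyperbolic space $X$, nonexpansive mappings $T_n : X \to X$ with a common fixed point $p$, points $x_0, u \in X$, and a bound $M \in \N^*$ on $d(x_0,p)$ and $d(u,p)$. It generates $(x_n)$ and $(u_n)$ by \eqref{eq:tm}. We put
\begin{gather*}
\alpha_n = 1-\beta_n, \qquad \mu_n = 1-\lambda_n, \qquad D = 2M, \\
z_n = T_n u_n, \qquad s_n = d(x_n, x_{n+1}), \qquad R_n = d(x_n, T_n x_n).
\end{gather*}
For $K \in \N^*$, let $P_n^K = \mu_{n-K+1}\cdots\mu_n$ if $n \geq K-1$ and $P_n^K = 0$ otherwise, and let $\kappa_n^K = \alpha_n + P_n^K \leq 2$. Our conditions are the following.
\begin{center}
\begin{tabular}{ll}
(O) & $d(T_{n+1}u_n, T_n u_n) \leq \delta_n$ for all $n$; \\[2mm]
(U) & $d(T_{n+1}x, T_n x) \leq \delta_n$ for all $n$ and all $x$ with $d(x,p) \leq M$; \\[2mm]
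$(\mathrm{C}_K)$ & $\alpha_n \to 0$, \ $\sum_n \kappa_n^K = \infty$ \ and \ $\delta_n + \abs{\Delta\beta_n} + \alpha_n\abs{\Delta\lambda_n} \ll \kappa_n^K$.
\end{tabular}
\end{center}
By (W1) and induction, $x_n$, $u_n$ and $z_n$ lie within distance $M$ of $p$. Hence all distances between these points and $u$ are at most $D$, and (U) implies (O).

\begin{lemma}\label{lem:basic}
Assume (O). For all $m, n \in \N$ and $y \in X$,
\begin{align}
d(x_n,u_n) &\leq D\alpha_n, \qquad \abs{R_n - d(x_n,z_n)} \leq D\alpha_n, \label{eq:xu} \\
d(x_{n+1},y) &\leq \mu_n d(x_n,y) + \lambda_n d(z_n,y) + D\alpha_n\mu_n, \label{eq:step} \\
s_n &\leq \lambda_n d(x_n,z_n) + D\alpha_n\mu_n \leq R_n + D\alpha_n, \label{eq:sR} \\
\lambda_n d(u_n,z_n) &\leq \beta_n s_n + D\alpha_n, \label{eq:uz} \\
d(u_m,u_n) &\leq \beta_m d(x_m,x_n) + D\abs{\beta_m-\beta_n}, \label{eq:uu} \\
d(z_n,z_{n+1}) &\leq \beta_n s_n + D\abs{\Delta\beta_n} + \delta_n. \label{eq:zz}
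\end{align}
\end{lemma}
\begin{proof}
We have $d(x_n,u_n) = \alpha_n d(x_n,u)$, which gives \eqref{eq:xu} and, with (W1), \eqref{eq:step}. Taking $y = x_n$ gives \eqref{eq:sR}. For \eqref{eq:uz}, apply (W1) to $\lambda_n d(u_n,z_n) = d(x_{n+1},u_n)$. Inequality \eqref{eq:uu} follows from (W4) and (W2), and it implies \eqref{eq:zz} by passing through $T_{n+1}u_n$.
\end{proof}

The rates will be expressed in terms of
\begin{align*}
\eps_n = \delta_n + \abs{\Delta\beta_n} + \min\set{\abs{\Delta\lambda_n},\ \alpha_n\mu_n + \alpha_{n+1}\mu_{n+1}}.
\end{align*}

\begin{lemma}\label{lem:alphamu}
If $(\mathrm{C}_K)$ holds, then $\alpha_n\mu_n \ll \kappa_n^K$, and hence $\eps_n \ll \kappa_n^K$.
\end{lemma}
\begin{proof}
The negligible sequence $b_n = \abs{\Delta\beta_n} + \alpha_n\abs{\Delta\lambda_n}$ bounds both $\abs{\Delta\alpha_n}$ and $\abs{\Delta(\alpha_n\mu_n)}$. Let $\tau \in (0,1)$, and let $n \geq K$ be so large that $\alpha_n \leq \tau^{K+1}$. If $\mu_j \geq \tau$ for all $j \in (n-K,n]$, then $\alpha_n\mu_n \leq \tau P_n^K$. Otherwise $\alpha_j\mu_j \leq \tau\alpha_j$ for one such $j$. In both cases
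\begin{align*}
\alpha_n\mu_n \leq \tau\kappa_n^K + 2\sum_{i=n-K}^{n-1} b_i.
\end{align*}
The last term is negligible and $\tau$ is arbitrary.
\end{proof}

The next lemma refines \cite[Lemma~3.2]{Che23}. Dividing the step by $\lambda_n$ makes the second term in the minimum available.

\begin{lemma}\label{lem:onestep}
Assume (O), and let $C = 2\Lambda^2 D$ and $\sigma_n = s_n/\lambda_n$ for $n \geq N_\Lambda$. Then $\sigma_{n+1} \leq \beta_{n+1}\sigma_n + C\eps_n$ for $n \geq N_\Lambda$.
\end{lemma}
\begin{proof}
Put $g = D\abs{\Delta\beta_n} + \delta_n$. By (W4), (W2), \eqref{eq:uu} and \eqref{eq:zz}, we have $s_{n+1} \leq \beta_n s_n + g + D\abs{\Delta\lambda_n}$. As $s_n/\lambda_{n+1} \leq \sigma_n + \Lambda^2 D\abs{\Delta\lambda_n}$, it follows that
\begin{align*}
\sigma_{n+1} \leq \beta_n\sigma_n + \Lambda g + C\abs{\Delta\lambda_n}.
\end{align*}
On the other hand, \eqref{eq:sR}, \eqref{eq:uz} and \eqref{eq:zz} give
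\begin{align*}
\sigma_{n+1} &\leq \mu_n d(u_n,z_n) + d(z_n,z_{n+1}) + \Lambda D\alpha_{n+1}\mu_{n+1} \\
&\leq \beta_n\sigma_n + g + \Lambda D(\alpha_n\mu_n + \alpha_{n+1}\mu_{n+1}).
\end{align*}
Take the smaller bound and use $\beta_n\sigma_n \leq \beta_{n+1}\sigma_n + \Lambda D\abs{\Delta\beta_n}$.
\end{proof}

\subsection{General rates of ($(T_n)$-)asymptotic regularity}

Our main estimate adds a second contracting factor to Lemma~\ref{lem:onestep}, at the price of an error of order $1/K$.

\begin{theorem}\label{thm:estimate}
Assume (O), and let $K \in \N^*$ and $N \geq N_\Lambda$. Put $\omega_n = 0$ for $n < N+K-1$ and
\begin{align*}
\omega_n = \max\Big\{0,\ \frac{P_n^K}{3\Lambda} - \sum_{i=n-K+1}^{n+1} \alpha_i\Big\} \qquad \text{for } n \geq N+K-1.
\end{align*}
Define $q_N = 1$ and $q_{n+1} = \beta_{n+1}(1-\omega_n)q_n + \eps_n$. Then, for all $n \geq N$,
\begin{align*}
\max\set{s_n, R_n} \leq \frac{8M\Lambda}{K} + 4M\Lambda^2 q_n + 6M\Lambda\alpha_n.
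\end{align*}
\end{theorem}
\begin{proof}
Let $V_n = 4\Lambda D/K + Cq_n$. We have $s_n \leq \sigma_n$ and, by \eqref{eq:xu} and \eqref{eq:uz},
\begin{align*}
R_n \leq d(u_n,z_n) + 2D\alpha_n \leq \sigma_n + 3\Lambda D\alpha_n.
\end{align*}
So it suffices to prove $\sigma_n \leq V_n$. Clearly $\sigma_N \leq \Lambda D \leq V_N$. Suppose that $\sigma_i \leq V_i$ for $N \leq i \leq n$. If $\omega_n = 0$, Lemma~\ref{lem:onestep} gives $\sigma_{n+1} \leq V_{n+1}$.

Assume that $\omega_n > 0$, and write $m = n-K+1 \geq N$ and $P = P_n^K$. Then
\begin{align}
\sum_{i=m}^{n+1} \alpha_i \leq \frac{P}{3\Lambda}. \label{eq:good}
\end{align}
Let $Q_i = \mu_i\cdots\mu_n$, so that $Q_m = P$, $Q_{n+1} = 1$ and $\sum_{j=m}^{i} \lambda_j Q_{j+1} = Q_{i+1} - P$. Apply \eqref{eq:sR}, and then iterate \eqref{eq:step} with $y = z_{n+1}$, to get
\begin{align*}
\sigma_{n+1} \leq PD + \sum_{j=m}^{n} \lambda_j Q_{j+1} d(z_j,z_{n+1}) + \Lambda D\sum_{i=m}^{n+1} \alpha_i.
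\end{align*}
By \eqref{eq:zz} and the induction hypothesis, $d(z_j,z_{n+1}) \leq \sum_{i=j}^{n}(\lambda_i V_i + C\eps_i)$. Exchanging the sums and using \eqref{eq:good} and \eqref{eq:L},
\begin{align}
\sigma_{n+1} &\leq \frac{4PD}{3} + \sum_{i=m}^{n}(Q_{i+1}-P)(\lambda_i V_i + C\eps_i) \notag \\
&\leq \frac{4PD}{3} - \frac{P}{\Lambda}\sum_{i=m}^{n} V_i + \sum_{i=m}^{n} Q_{i+1}(\lambda_i V_i + C\eps_i). \label{eq:gk}
\end{align}
Let $m \leq i \leq n$. The recursion for $(q_i)$ gives $C\eps_i \leq V_{i+1} - V_i + (\alpha_{i+1} + \omega_i)V_i$. Moreover, $\alpha_{i+1} \leq P/(3\Lambda)$ by \eqref{eq:good}, and $Q_{i+1}\omega_i \leq Q_{i+1}\mu_m\cdots\mu_i/(3\Lambda) = P/(3\Lambda)$. Therefore
\begin{align*}
Q_{i+1}(\lambda_i V_i + C\eps_i) \leq Q_{i+1}V_{i+1} - Q_i V_i + \frac{2P}{3\Lambda}V_i.
\end{align*}
Substituting in \eqref{eq:gk} and telescoping,
\begin{align*}
\sigma_{n+1} \leq V_{n+1} + \frac{4PD}{3} - \frac{P}{3\Lambda}\sum_{i=m}^{n} V_i \leq V_{n+1},
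\end{align*}
since each of the $K$ terms of the sum is at least $4\Lambda D/K$.
\end{proof}

Replacing $\omega_n$ by $0$ and letting $K \to \infty$ gives back, up to constants depending on $\Lambda$, the estimate used in \cite{Che23}. For instance, if $\alpha_n = \frac{2}{n+2}$ and $\eps_n = O(n^{-2})$, then $(n+2)(n+3)q_{n+1} \leq (n+1)(n+2)q_n + O(1)$, so the rates are linear.

\begin{theorem}\label{thm:rate}
Assume (O), and $(\mathrm{C}_K)$ for every $K$. Let $\eta$ be a rate of convergence for $\alpha_n \to 0$, let $\theta_K$ be a rate of divergence for $\sum_n \kappa_n^K$, and let $\nu_K$ be a modulus for $\eps_n \ll \kappa_n^K$. Then $(x_n)$ is asymptotically regular and $(T_n)$-asymptotically regular with rate
\begin{align*}
\Sigma(k) = \max\set{\theta_K(2N+J) + 1,\ \eta(K)},
\end{align*}
where $K = 22M\Lambda(k+1)$, $J = 15\Lambda^2K^2$ and $N = \max\set{N_\Lambda, \nu_K(J)}$.
\end{theorem}
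\begin{proof}
The modulus $\nu_K$ exists by Lemma~\ref{lem:alphamu}. Let $n \geq \Sigma(k)$. As $\kappa_i^K \leq 2$, we have $n > N$ and $\sum_{i=N}^{n-1}\kappa_i^K \geq J$. In the notation of Theorem~\ref{thm:estimate}, put $a_i = 1 - \beta_{i+1}(1-\omega_i) \geq \max\set{\alpha_{i+1},\omega_i}$. For $j \geq N+K$, the definition of $\omega_j$ gives
\begin{align*}
\kappa_j^K \leq a_{j-1} + 3\Lambda\Big(a_j + \sum_{i=j-K}^{j} a_i\Big).
\end{align*}
For $N \leq m < n$, bound the first $K$ terms from $m$ on by $2$ and the others by this inequality. We get
\begin{align*}
1 + \sum_{j=m}^{n-1}\kappa_j^K \leq 1 + 2K + (1 + 3\Lambda(K+2))\sum_{i=m}^{n-1} a_i \leq 10\Lambda K\Big(1 + \sum_{i=m}^{n-1} a_i\Big).
\end{align*}
Thus Lemma~\ref{lem:real} applies with $\tau = 10\Lambda K/J$, and $1 + \sum_{i=N}^{n-1} a_i \geq 1/\tau$. Hence $q_n \leq 3\tau = 2/(\Lambda K)$. Since $\alpha_n \leq 1/K$, Theorem~\ref{thm:estimate} yields $\max\set{s_n,R_n} \leq 22M\Lambda/K = \frac{1}{k+1}$.
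\end{proof}

\begin{corollary}\label{cor:cases}
Suppose that $\beta_n \to 1$. Then $(\mathrm{C}_K)$ holds for every $K$ in each of the following cases:
\begin{enumerate}
\item $\sum\alpha_n = \infty$, $\Delta\lambda_n \to 0$, and $\delta_n + \abs{\Delta\beta_n}$ is the sum of a summable sequence and one that is $o(\alpha_n)$;
\item $\limsup\lambda_n < 1$ and $\delta_n \to 0$;
\item $\lambda_n \leq 1 - 1/\log n$ for large $n$, and $\alpha_n + \delta_n = O(n^{-a})$ for some $a > 0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For large $n$, the number $\kappa_n^K$ is bounded below by $\alpha_n$, by a positive constant and by $(\log n)^{-K}$, respectively.
\end{proof}

Case (i) already covers the hypotheses of \cite[Theorem~3.7]{Che23}, and case (ii) is the situation of Suzuki's lemma.

\subsection{Necessity of the conditions}\label{sec:nec}

We first deal with $\alpha_n \to 0$, using a test mapping that also appears in \cite{ComSotVai14}. The \emph{shift instance} is given by the right shift $T_n = S$ on $\ell^1$, with $p = 0$ and $x_0 = u = \mathbf{e}_0$, where $(\mathbf{e}_j)$ is the standard basis. It satisfies (U) for every $(\delta_n)$.

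\begin{lemma}\label{lem:shift}
If $R_n \to 0$ in the shift instance, then $\alpha_n \to 0$.
\end{lemma}
\begin{proof}
All iterates are nonnegative, and $x_{n+1}(0) + x_{n+1}(1) \geq u_n(0) \geq \alpha_n$. Every coordinate of $x \in \ell^1$ is at most $\norm{x - Sx}_1$, so $\alpha_n \leq 2R_{n+1}$.
\end{proof}

Suppose now that $\alpha_n \to 0$. We construct a single instance, called the \emph{extremal instance}, which tests all the remaining conditions. For $E \in \R$, define $\gamma(E) \in \ell^\infty(\R)$ by
\begin{align*}
\gamma(E)(s) = \min\set{1, \max\set{0, E-s}},
\end{align*}
so that $\norm{\gamma(E) - \gamma(E')} = \min\set{1, \abs{E-E'}}$. Let $X = \ell^\infty(\R) \times H$ with the sum metric, where $H$ is the space of Example~\ref{ex:half}. Put $o = (-1,0) \in H$ and
\begin{align*}
x_0 = u = (0,(1,0)), \qquad p = (\tfrac12, o), \qquad M = 3,
\end{align*}
where $0$ and $\frac12$ stand for constant functions. Starting from $E_0 = 0$ and $u_0 = u$, define successively
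\begin{gather*}
z_n = (\gamma(E_n), o), \qquad x_{n+1} = \mu_n u_n + \lambda_n z_n, \qquad u_{n+1} = \alpha_{n+1}u + \beta_{n+1}x_{n+1}, \\
e_n = d(u_n,u_{n+1}) + \delta_n, \qquad E_{n+1} = E_n + e_n.
\end{gather*}
Prescribe
\begin{align*}
T_n p = p, \qquad T_n u_n = z_n, \qquad T_n u_{n-1} = (\gamma(E_{n-1} + \delta_{n-1}), o) \quad (n \geq 1).
\end{align*}
The last two values are at distance at most $d(u_{n-1},u_n)$ from each other, and at distance $\frac12$ from $p$. Also $d(u_j,p) \geq \frac12$ for every $j$, since the first component of $u_j$ vanishes for large $s$. So $T_n$ is well defined and nonexpansive on these points. By Lemma~\ref{lem:ext}(i) it extends to a nonexpansive mapping $X \to \ell^\infty(\R) \times \set{o}$. The resulting instance satisfies (O) and generates the sequences above.

Let $c_n = \beta_{n+1}\mu_n$ and write $u_n = (f_n, (2A_n - 1, t_n))$. Then $f_0 = 0$, $A_0 = 1$ and
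\begin{align}
f_{n+1} = c_n f_n + \beta_{n+1}\lambda_n\gamma(E_n), \qquad A_{n+1} = c_n A_n + \alpha_{n+1}. \label{eq:fA}
\end{align}
Since $A_n \in [0,1]$ and $c_n \leq 1 - 1/\Lambda$ for $n \geq N_\Lambda$, we have $A_n \to 0$ and
\begin{align}
\sum_{i=m}^{n} A_i \leq \Lambda\Big(1 + \sum_{i=m}^{n}\alpha_i\Big) \qquad (n \geq m \geq N_\Lambda). \label{eq:sumA}
\end{align}
Fix $N_0 \geq N_\Lambda$ such that $A_n \leq \frac12$ for $n \geq N_0$. For such $n$, the formula of Example~\ref{ex:half} shows that the $H$-component of $x_{n+1}$ is $(2\mu_n A_n - 1, \mu_n t_n)$, and then that
\begin{align}
t_{n+1} = \max\set{c_n t_n, \alpha_{n+1}}. \label{eq:t}
\end{align}
Finally, put $\xi_n = \delta_n + \max\set{\abs{\Delta A_n}, \frac12\abs{\Delta t_n}}$.

\begin{lemma}\label{lem:lower}
The extremal instance has the following properties.
\begin{enumerate}
\item $e_n > 0$ for infinitely many $n$.
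\item Let $K \in \N^*$ and $N \geq N_0$ be such that $e_n \leq 1/K$ for $n \geq N$. Put $Y_n = 0$ for all integers $n \leq N$, and $Y_{n+1} = c_n Y_n + (1-A_{n+1})e_n$ for $n \geq N$. Then, for $n \geq N$,
\begin{align}
\tfrac12\xi_n \leq Y_{n+1} - Y_n + A_{n+1}Y_n + P_{n-1}^K Y_{n-K}. \label{eq:lower}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w_j^n = \beta_{j+1}\lambda_j c_{j+1}\cdots c_{n-1}$ for $0 \leq j < n$. By \eqref{eq:fA}, $f_n = \sum_{j<n} w_j^n\gamma(E_j)$ and $\sum_{j<n} w_j^n = 1 - A_n$. Put
\begin{align*}
v_n = \sum_{j<n} w_j^n\min\set{1, E_n - E_j}.
\end{align*}
At $s = E_n - 1$ we have $f_n(s) = 1 - A_n - v_n$ and $f_{n+1}(s) = 1 - A_{n+1} - c_n v_n$. Thus $\norm{f_{n+1} - f_n} \geq (1-c_n)v_n - \abs{\Delta A_n}$. Adding $\delta_n$ and the distance $\max\set{2\abs{\Delta A_n}, \abs{\Delta t_n}}$ between the $H$-components gives
\begin{align}
e_n \geq (1-c_n)v_n + \xi_n. \label{eq:e}
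\end{align}

(i) As $e_n \geq \abs{\Delta A_n}$, $A_0 = 1$ and $A_n \to 0$, some $e_n$ is positive. Suppose that $n$ is the last such index. Then $A_{n+1} = 0$, so $v_{n+1} \geq \min\set{1,e_n} > 0$. For $j > n$, the equality $e_j = 0$ gives $v_{j+1} = c_j v_j$ and, by \eqref{eq:e}, $(1-c_j)v_j = 0$. By induction $c_j = 1$ for all $j > n$, contrary to \eqref{eq:L}.

(ii) Let $m = \max\set{N, n-K}$. Since $E_n - E_m \leq 1$, we have $\min\set{1, E_n - E_j} \geq \sum_{i=\max\set{j,m}}^{n-1} e_i$. Hence
\begin{align*}
v_n \geq \sum_{i=m}^{n-1} e_i\sum_{j \leq i} w_j^n &= \sum_{i=m}^{n-1} e_i(1-A_{i+1})c_{i+1}\cdots c_{n-1} \\
&= Y_n - c_m\cdots c_{n-1}Y_m \geq Y_n - P_{n-1}^K Y_{n-K}.
\end{align*}
Insert this and \eqref{eq:e} in the recursion for $Y_{n+1}$, and use $\frac12 \leq 1 - A_{n+1} \leq 1$ and $0 \leq 1 - c_n \leq 1$.
\end{proof}

\begin{theorem}\label{thm:orbit}
Under \eqref{eq:L}, the following are equivalent:
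\begin{enumerate}
\item $(x_n)$ is $(T_n)$-asymptotically regular in every instance satisfying (O);
\item $(\mathrm{C}_K)$ holds for every $K \in \N^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:rate} shows that (ii) implies (i). Assume (i). By Lemma~\ref{lem:shift}, $\alpha_n \to 0$. In the extremal instance, \eqref{eq:xu} and \eqref{eq:sR} give
\begin{align*}
\min\set{1,e_n} = d(z_n,z_{n+1}) \leq d(z_n,x_n) + s_n + d(x_{n+1},z_{n+1}) \to 0.
\end{align*}
Fix $K$. Lemma~\ref{lem:lower}(ii) applies for every large $N$, and $Y_n \to 0$ because $e_n \to 0$ and $c_n \leq 1 - 1/\Lambda$.

\textbf{Claim 1:} $\sum_n\kappa_n^K = \infty$.

\textbf{Proof of claim:} Otherwise, by \eqref{eq:sumA}, we can choose $N$ such that $\sum_{n \geq N}(A_{n+1} + P_{n-1}^K) \leq \frac12$. The sequence $(Y_n)$ attains its maximum $Y^*$ at some $m \geq N$. Summing \eqref{eq:lower} over $n \geq m$ gives $0 \leq -Y^* + Y^*/2$. So $Y^* = 0$ and $e_n = 0$ for $n \geq N$, contradicting Lemma~\ref{lem:lower}(i). \hfill$\blacksquare$

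\textbf{Claim 2:} $\delta_n + \abs{\Delta\beta_n} + \alpha_n\abs{\Delta\lambda_n} \ll \kappa_n^K$.

\textbf{Proof of claim:} For $n \geq m \geq N$, summing \eqref{eq:lower} gives
\begin{align}
\frac12\sum_{i=m}^{n}\xi_i \leq \Big(\sup_{j \geq m-K} Y_j\Big)\Big(1 + \sum_{i=m}^{n}(A_{i+1} + P_{i-1}^K)\Big). \label{eq:summed}
\end{align}
The first factor tends to $0$ as $m \to \infty$. By \eqref{eq:sumA}, the second is at most a constant multiple of $1 + \sum_{i=m}^{n}\kappa_i^K$. Thus $\delta_n$, $\abs{\Delta A_n}$ and $\abs{\Delta t_n}$ are negligible.

For $n \geq N_0$ we have $0 \leq t_{n+1} - \alpha_{n+1} \leq \Lambda\abs{\Delta t_n}$. Indeed, by \eqref{eq:t}, either $t_{n+1} = \alpha_{n+1}$, or $t_{n+1} = c_n t_n$ and $\abs{\Delta t_n} = (1-c_n)t_n \geq t_{n+1}/\Lambda$. It follows that $\abs{\Delta\beta_n} = \abs{\Delta\alpha_n}$ is negligible.

Lastly, $c_n A_n = A_{n+1} - \alpha_{n+1}$ gives
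\begin{align*}
A_n\Delta c_n = \Delta A_{n+1} - \Delta\alpha_{n+1} - c_{n+1}\Delta A_n,
\end{align*}
so $A_n\abs{\Delta c_n}$ is negligible. As $\alpha_n \leq A_n$, $\beta_n \to 1$ and $\beta_{n+1}\Delta\lambda_n = \mu_{n+1}\Delta\beta_{n+1} - \Delta c_n$, so is $\alpha_n\abs{\Delta\lambda_n}$. \hfill$\blacksquare$

Together with $\alpha_n \to 0$, the two claims give $(\mathrm{C}_K)$.
\end{proof}

\subsection{Uniformly varying families}

We use the following numerical result, which is inequality (6) of \cite{ComSotVai14} with shifted indices. A bound with zero denominator is read as $+\infty$.

\begin{lemma}\label{lem:csv}
Let $\lambda_i \in (0,1]$ and $\mu_i = 1-\lambda_i$ for $i \geq 0$, let $\lambda_{-1} = 1$, and put $\rho_j^n = \lambda_j\mu_{j+1}\cdots\mu_{n-1}$ for $-1 \leq j < n$. Define $h_{-1,n} = 1$ and
\begin{align*}
h_{m,n} = \sum_{j=-1}^{m-1}\sum_{k=m}^{n-1}\rho_j^m\rho_k^n h_{j,k} \qquad (0 \leq m < n).
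\end{align*}
Then $\sum_{j=-1}^{n-1}\rho_j^n h_{j,n} \leq \big(\pi\sum_{i=0}^{n-1}\lambda_i\mu_i\big)^{-1/2}$.
\end{lemma}

\begin{theorem}\label{thm:poly}
Assume (U). For $n > N \geq N_\Lambda$,
\begin{align*}
\max\set{s_n,R_n} \leq \frac{D}{\sqrt{\pi\sum_{i=N}^{n-1}\lambda_i\mu_i}} + \sum_{i=N}^{n}\big(\delta_i + D\abs{\Delta\beta_i} + 2\Lambda D\alpha_i\mu_i\big) + D\alpha_n.
\end{align*}
\end{theorem}
\begin{proof}
Restarting the iteration at $x_N$, we may assume $N = N_\Lambda = 0$. Put $g_i = \Lambda D\alpha_i\mu_i$, $g_{-1} = 0$, $z_{-1} = x_0$ and $\zeta_{j,k} = d(z_j,z_k) + g_j + g_k$. By \eqref{eq:step},
\begin{align*}
d(x_{i+1},y) \leq \mu_i d(x_i,y) + \lambda_i(d(z_i,y) + g_i).
\end{align*}
Iterate this from $0$ to $m$ with $y = z_k$, and from $m$ to $n$ with $y = x_m$. As $\sum_{j=-1}^{m-1}\rho_j^m = 1$, we obtain, for $0 \leq m \leq k$ and $m < n$,
\begin{align}
d(x_m,z_k) + g_k \leq \sum_{j=-1}^{m-1}\rho_j^m\zeta_{j,k}, \qquad d(x_m,x_n) \leq \sum_{j=-1}^{m-1}\sum_{k=m}^{n-1}\rho_j^m\rho_k^n\zeta_{j,k}. \label{eq:double}
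\end{align}
Let $G_n = g_0 + \sum_{i=0}^{n-1}(\delta_i + D\abs{\Delta\beta_i} + g_i + g_{i+1})$. Then $\zeta_{-1,n} \leq D + G_n$ and, by (U) and \eqref{eq:uu},
\begin{align}
\zeta_{m,n} \leq d(x_m,x_n) + G_n - G_m \qquad (0 \leq m < n). \label{eq:zeta}
\end{align}
We compare with the real sequences defined by $X_0 = Z_{-1} = 0$, $Z_n = X_n + G_n$ and $X_{n+1} = \mu_n X_n + \lambda_n Z_n$. They are nonnegative and satisfy
\begin{align}
X_m = \sum_{j=-1}^{m-1}\rho_j^m Z_j, \qquad X_n - X_m = \sum_{j=-1}^{m-1}\sum_{k=m}^{n-1}\rho_j^m\rho_k^n(Z_k - Z_j). \label{eq:model}
\end{align}
We show by induction on $n$ that $\zeta_{m,n} \leq Dh_{m,n} + Z_n - Z_m$ for $-1 \leq m < n$. For $m = -1$ this follows from $Z_n \geq G_n$. For $m \geq 0$, the induction hypothesis, \eqref{eq:double} and \eqref{eq:model} give $d(x_m,x_n) \leq Dh_{m,n} + X_n - X_m$, and \eqref{eq:zeta} completes the step. Consequently,
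\begin{align*}
d(x_n,z_n) \leq \sum_{j=-1}^{n-1}\rho_j^n(Dh_{j,n} + Z_n - Z_j) = D\sum_{j=-1}^{n-1}\rho_j^n h_{j,n} + G_n.
\end{align*}
Now apply Lemma~\ref{lem:csv}, \eqref{eq:xu} and the first inequality in \eqref{eq:sR}.
\end{proof}

\begin{theorem}\label{thm:uniform}
Under \eqref{eq:L}, the following are equivalent:
\begin{enumerate}
\item $(x_n)$ is $(T_n)$-asymptotically regular in every instance satisfying (U);
\item this holds in every such instance in which $X$ is a Banach space;
\item $(\mathrm{C}_1)$ holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\kappa_n = \kappa_n^1 = \alpha_n + \mu_n$. Clearly (i) implies (ii).

Assume (iii) and fix $L \in \N^*$. For large $n$, let $N = N(n)$ be the largest index with $\sum_{i=N}^{n-1}\kappa_i \geq 2L$. This sum is at most $2L+2$, and $N(n) \to \infty$. So $\sum_{i=N}^{n}(\eps_i + \alpha_i\mu_i) \to 0$ by Lemma~\ref{lem:alphamu}. If $\sum_{i=N}^{n-1}\mu_i \geq L$, Theorem~\ref{thm:poly} gives $R_n \leq D\sqrt{\Lambda/L} + o(1)$. Otherwise $\sum_{i=N}^{n-1}\alpha_i \geq L$, and Theorem~\ref{thm:estimate} with $K = L$ gives $R_n \leq 8M\Lambda/L + 4M\Lambda^2\exp(1-L) + o(1)$. As $L$ is arbitrary, (i) follows.

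Assume (ii). By Lemma~\ref{lem:shift}, $\alpha_n \to 0$, so $\alpha_n\abs{\Delta\lambda_n} \leq \alpha_n(\mu_n + \mu_{n+1})$ is negligible. In each Banach space instance satisfying (U), the vectors $r_n = z_n - u_n$ and $\Delta x_n$ tend to $0$, by \eqref{eq:xu} and \eqref{eq:sR}.

\textbf{Claim 1:} $\sum\kappa_n = \infty$.

\textbf{Proof of claim:} On $\mathbb{C}$, take $T_n x = wx$ with $\abs{w} = 1$, and $x_0 = u = 1$. Then $\abs{x_{n+1} - wx_n} \leq 2\kappa_n$. Suppose that $\sum_{n \geq N}\kappa_n \leq \frac18$ for some $N$. As $x_N$ is continuous in $w$ and equals $1$ for $w = 1$, there is $w \neq 1$ with $\abs{x_N} \geq \frac12$. Then $\abs{x_n} \geq \frac14$ and $R_n \geq \abs{1-w}/4$ for all $n \geq N$, a contradiction. \hfill$\blacksquare$

\textbf{Claim 2:} $\abs{\Delta\beta_n} \ll \kappa_n$.

\textbf{Proof of claim:} In the shift instance, $r_{i+1} = \alpha_{i+1}(\mathbf{e}_1 - \mathbf{e}_0) + \beta_{i+1}(\mu_i r_i + \lambda_i Sr_i)$, so
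\begin{align*}
\norm{r_{i+1} - Sr_i - \alpha_{i+1}(\mathbf{e}_1 - \mathbf{e}_0)} \leq (\alpha_{i+1} + 2\mu_i)\norm{r_i}.
\end{align*}
Iterating, we get for $1 \leq m < n$
\begin{align*}
\sum_{i=m}^{n-1}\abs{\Delta\alpha_i} &\leq \Big\|\sum_{i=m}^{n}\alpha_i(\mathbf{e}_{n-i+1} - \mathbf{e}_{n-i})\Big\| \\
&\leq \norm{r_n} + \norm{r_{m-1}} + \sum_{i=m-1}^{n-1}(\alpha_{i+1} + 2\mu_i)\norm{r_i}.
\end{align*}
The claim follows because $r_i \to 0$. \hfill$\blacksquare$

\textbf{Claim 3:} $\delta_n \ll \kappa_n$.

\textbf{Proof of claim:} Negligible sequences tend to $0$, so it suffices to treat $\delta_n' = \min\set{\delta_n, \frac14}$, and we may assume $\sum\delta_n' = \infty$. Partition $\N$ into consecutive finite blocks, on each of which the sum of the $\delta_i'$ lies in $[\frac14,\frac12]$. Let $b_0 = 0$ and $\Delta b_i = \pm(-1)^i\delta_i'$. Here the sign is constant on each block, and is chosen so that the total increment over the block and the value of $b$ at its start have a nonpositive product. Then $\abs{b_i} \leq \frac12$ at the start of each block, and $\abs{b_i} \leq 1$ always.

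Apply Lemma~\ref{lem:ext}(ii) to $S_n x = \max\set{-1,\min\set{1, b_n - x}}$ on $[-1,1]$, and take $x_0 = u = 0$. The iterates stay in $[-1,1]$. If $\abs{b_n - u_n} > 1$ then $\abs{r_n} > 1$, so $z_n = b_n - u_n$ for large $n$. Using $x_{n+1} = z_n - \mu_n r_n$ and $u_n = \beta_n x_n$, we find for large $n$ that
\begin{align*}
\Delta b_n - \Delta x_n - \Delta x_{n+1} = x_n\Delta\beta_n - \alpha_{n+1}\Delta x_n - \mu_n r_n + \mu_{n+1}r_{n+1}.
\end{align*}
The absolute value of the right-hand side is negligible. Multiply by $(-1)^n$ and sum over an interval $I$ contained in one block; the terms $\Delta x_n$ on the left telescope. Thus, given $\tau \in (0,\frac18]$, we have $\sum_I\delta_i' \leq \tau(1 + \sum_I\kappa_i)$ once $\min I$ is large enough. An arbitrary interval $I$ meets at most $2 + 4\sum_I\delta_i'$ blocks. So, for large $\min I$,
\begin{align*}
\sum_I\delta_i' \leq \tau\Big(2 + 4\sum_I\delta_i' + \sum_I\kappa_i\Big),
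\end{align*}
and therefore $\sum_I\delta_i' \leq 4\tau(1 + \sum_I\kappa_i)$. \hfill$\blacksquare$

This proves (iii).
\end{proof}

With $\delta_n = 0$, Theorem~\ref{thm:uniform} settles the single mapping case studied in \cite{CheLeu22}. The two criteria are different even when $\delta_n = 0$.

\begin{example}
\normalfont Let $\alpha_n = \frac{1}{n+2}$ and $\delta_n = 0$, and let $\lambda_n$ alternate between $1$ and $\frac12$. Then $(\mathrm{C}_1)$ holds. However, $\kappa_n^2 = \alpha_n$ and $\alpha_n\abs{\Delta\lambda_n} = \alpha_n/2$, so $(\mathrm{C}_2)$ fails. Hence \eqref{eq:ar} holds for every single mapping with a fixed point, but fails for some family with $T_{n+1}u_n = T_n u_n$ for all $n$. In particular, the hypothesis $\sum\abs{\Delta\lambda_n} < \infty$ of \cite{Che23} can be weakened to $\Delta\lambda_n \to 0$, by Corollary~\ref{cor:cases}(i), but cannot be omitted.
\end{example}

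\subsection{Optimal rates of ($(T_n)$-)asymptotic regularity}

We now consider a variation that just fails to be summable. Both of our upper bounds then have the optimal order.

\begin{theorem}\label{thm:sharp}
Let $\beta_n = 1 - \frac{1}{n+2}$, $\lambda_n = \frac12$ and $\delta_n = \frac{1}{n+1}$. The following hold, with absolute implied constants.
\begin{enumerate}
\item Under (O), $\max\set{s_n,R_n} = O(M/\log n)$. There is an instance satisfying (O) in which $\sup_{n \geq N}s_n$ and $\sup_{n \geq N}R_n$ are at least $1/(2\log_2 N)$ for all large $N$.
\item Under (U), $\max\set{s_n,R_n} = O(Mn^{-1/3})$. There are $c > 0$ and an instance satisfying (U) in which $s_n, R_n \geq cn^{-1/3}$ for all large $n$.
\end{enumerate}
Thus the optimal rates are exponential in $k$ under (O) and cubic in $k$ under (U).
\end{theorem}
\begin{proof}
We have $\Lambda = 2$ and $N_\Lambda = 0$. By \eqref{eq:sR}, $R_n \geq s_n - O(M/n)$.

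(i) For large $n$, apply Theorem~\ref{thm:estimate} with $N = \lfloor n/2\rfloor$ and $K = \lfloor\frac12\log_2 n\rfloor$. We have $\eps_i = O(1/n)$ for $i \geq N$, and $\omega_i \geq n^{-1/2}/7$ for $i \geq N+K$. Hence
\begin{align*}
q_n \leq 2\big(1 - n^{-1/2}/7\big)^{n-N-K} + O(n^{-1/2}) = O(n^{-1/2}),
\end{align*}
which gives the upper bound.

In the extremal instance, $0 < e_n \leq s_n + O(1/n)$ by \eqref{eq:uu}, so $\bar e_N = \sup_{n \geq N}e_n$ tends to $0$. For large $N$, apply Lemma~\ref{lem:lower}(ii) with $K = \lfloor 1/\bar e_N\rfloor$. We have $Y_n \leq 2\bar e_N$ and $\sum_{i=N}^{2N-1}\delta_i \geq \frac12$, and $\sum_{i=N+1}^{2N}A_i \leq 4$ by \eqref{eq:sumA}. Summing \eqref{eq:lower} over $N \leq n < 2N$, as in \eqref{eq:summed}, yields
\begin{align*}
\tfrac14 \leq 2\bar e_N\big(5 + N2^{-K}\big).
\end{align*}
Once $\bar e_N < \frac{1}{48}$, this forces $2^K < N$, and so $\bar e_N > 1/(1 + \log_2 N)$. The lower bounds follow.

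(ii) The upper bound is Theorem~\ref{thm:poly} with $N = n - \lceil n^{2/3}\rceil$. For the lower bound, let $h > 0$ and define complex numbers
\begin{gather*}
w_n = \exp\big(\mathrm{i}(n+1)^{-1/3}\big), \qquad y_0 = h, \qquad y_{n+1} = w_n y_n, \\
B_n = \frac{2w_n}{n+2} - (w_n - 1)^2.
\end{gather*}
Let $S_n x = w_n^2 x + B_n y_n$ for $\abs{x} \leq 2h$. We have $\Delta w_n = O(n^{-4/3})$, $B_n = O(n^{-2/3})$, $\Delta B_n = O(n^{-5/3})$ and $\Delta y_n = O(hn^{-1/3})$. Hence $\abs{S_{n+1}x - S_n x} = O(h/(n+1))$. For small $h$, the isometries $S_n$ therefore satisfy the hypotheses of Lemma~\ref{lem:ext}(ii).

Take their extensions, with $u = 0$ and $x_0 = 2h$. Since $S_n y_n = (2w_n/\beta_{n+1} - 1)y_n$, induction gives $u_n = y_n$ and $x_n = y_n/\beta_n$. Thus $s_n = hn^{-1/3}(1 + o(1))$.
\end{proof}

\section{Rates of asymptotic regularity for algorithms with variable step-size}

Let $(\gamma_n)$ be a sequence of positive reals, and suppose that
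\begin{align}
d(T_m x, T_n x) \leq \frac{\abs{\gamma_m - \gamma_n}}{\gamma_n}\,d(T_n x, x) \qquad (x \in X,\ m,n \in \N). \label{eq:res}
\end{align}
This condition, studied in \cite{LeuNicSip18}, holds for resolvents and for the forward-backward operators of \cite[Lemma~3.2]{BotMei21}. In \cite{Che23} it is used for step-sizes that have bounded variation and are bounded away from $0$. When $(\lambda_n)$ stays away from $0$ and $1$, it is enough that $\beta_n \to 1$ and $\gamma_{n+1}/\gamma_n \to 1$.

\begin{corollary}
Consider an instance satisfying \eqref{eq:res}, with $1/\Lambda \leq \lambda_n \leq 1 - 1/\Lambda$ for all $n$. Let $\varphi$ be a rate of convergence for $\max\set{\alpha_n, \abs{\Delta\gamma_n}/\gamma_n} \to 0$. Then $(x_n)$ is asymptotically regular and $(T_n)$-asymptotically regular with rate
\begin{align*}
k \mapsto \varphi(9B^3) + B^2, \qquad \text{where } B = 4M\Lambda(k+1).
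\end{align*}
\end{corollary}
\begin{proof}
Condition (U) holds with $\delta_n = D\abs{\Delta\gamma_n}/\gamma_n$. Let $n \geq \varphi(9B^3) + B^2$ and $N = n - B^2$. For $i \geq N$, each of $\alpha_i$, $\abs{\Delta\beta_i}$ and $\delta_i/D$ is at most $1/(9B^3)$. By Theorem~\ref{thm:poly},
\[
\max\set{s_n,R_n} \leq \frac{\Lambda D}{B} + \frac{4\Lambda D(B^2+1) + D}{9B^3} \leq \frac{2\Lambda D}{B} = \frac{1}{k+1}. \qedhere
\]
\end{proof}

\end{document}
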